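# The Size of Neural Networks Representing Integer Program Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a neural network (NN) with ReLU and round-down activations must be to represent the value function of an integer program (IP) or mixed-integer program (MIP) exactly, at every right-hand side. For every program, we determine the minimum size in bits up to a polynomial. It is the sum of two terms. One is the Boolean circuit complexity of solving the program at short right-hand sides. The other is the logarithm of an index which, for an IP, is the least scaling of the right-hand sides that closes every integrality gap. We also show that 1) matching, bimodular and fixed-dimensional IPs have polynomial-size NNs returning optimal values and solutions, 2) an explicit, easily solved IP needs exponential size at any depth, and for generic data the size is at least the number of nonzero dual vertices, and 3) a difference of two Chvátal-Gomory (CG) functions is always within a polynomial of the best NN for an IP, while a single CG function can be exponentially larger.

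## 1 Introduction

The value function of an IP maps the right-hand side to the optimal objective value. It is the central object of IP duality, and decomposition methods for stochastic and bilevel programs evaluate it repeatedly. Blair and Jeroslow [4] proved that it is a CG function, that is, a function built from linear forms by nonnegative combinations, minima and rounding down. Blair [3] gave a closed form for MIPs. These formulas can be very long, so computational work has relied on tables over a bounded region [17] or on trained NNs [23].

Anh-Nguyen, Huchette and Schaefer [1] observed that the CG operations resemble the layers of an NN. They gave a ReLU network that approximates an IP value function on a bounded domain, with size exponential in the CG rank. They also gave a finite network with round-down activations that is exact on the whole domain. Their work leaves open when a *small* network exists.

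More is known about continuous piecewise linear functions. Hertrich and Sering [15] built small ReLU networks for maximum flows and spanning trees, and there are lower bounds for monotone models [14, 16]. The closest work to ours is [26]. It turns polynomial-time optimization over a polytope into a difference of two small linear programs, and obtains polynomial-size ReLU networks for weighted matching. In that setting the objective varies, and the function is continuous with finitely many pieces.

IP value functions are discontinuous and have infinitely many pieces, arranged in periodic patterns that change with the LP basis [8, 12, 20]. An NN cannot simply run an IP algorithm on its input: the input has unboundedly many digits, and the NN has no operation that divides by a number it has computed. How large, then, is the smallest NN representing a given value function? We answer this for every IP and MIP.

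### 1.1 Summary of Contributions

The size of an NN is the number of bits needed to write it down. Let $C(z)$ be the size of the smallest Boolean circuit that evaluates the value function $z$ at right-hand sides of polynomial length. Let $D(z)$ be the *index* of Definition 2. We write $\approx$ for equality up to a polynomial.

| Representation | Scope | Size |
|---|---|---|
| Tree [1] | IP, bounded domain, approximate | exponential in the CG rank |
| Block [1] | IP, whole domain, exact | finite |
| Theorem 1(a) | MIP, all of $\mathbb R^m$, exact | minimum $\approx C(z)+\log D(z)$ |
| Theorem 1(b) | IP, large box of radius $R$, exact | minimum $\approx C(z)+\log\min\{D(z),R\}$ |

Table 1: Representations of value functions by NNs.

**Optimal Representation Theorem.** The smallest NN representing a MIP value function $z$ on $\mathbb R^m$ has size $\approx C(z)+\log D(z)$.

Thus computational hardness and a large index are the only obstacles to a small network. Many classical tractable IPs have neither. For generic data, however, the index forces the NN to spend at least one bit on each nonzero vertex of the dual polyhedron. These lower bounds need no complexity assumption and allow any depth and any signs of the weights.

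**Difference Representation Theorem.** On its domain, an IP value function is a difference of two nondecreasing CG functions whose size is polynomial in that of the smallest NN. A single CG function can need exponential size where such a difference has polynomial size.

Several ingredients come from earlier work. Section 2.2 adapts group relaxations [12, 27] and the proximity argument of Cook et al. [6]. Section 2.3 uses the decomposition of Frank and Tardos [11] and the idea of repairing digit extraction with a median [21]. Its continuous case, Proposition 1(a), is of the kind established in [26], and we claim no novelty for it. Bounding size from below by a period is a known technique in Presburger arithmetic [13].

Section 2 collects the structural results. Section 3 proves the first theorem and its consequences, and Section 4 proves the second.

## 2 Structural Results

### 2.1 Preliminaries

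Fix $A\in\mathbb Z^{m\times n}$, $c\in\mathbb Z^n$ and $\mathcal I\subseteq\{1,\dots,n\}$, of total encoding length $L$. For $b\in\mathbb R^m$, let

$$z(b):=\max\{c^Tx \mid Ax\le b,\ x\ge 0,\ x_j\in\mathbb Z\ \ \forall j\in\mathcal I\},\tag{1}$$

with $z(b)=-\infty$ if $b$ is infeasible. We call (1) an IP if all variables are integer. In that case $z(b)=z(\lfloor b\rfloor)$.

We assume that $\mathcal P:=\{p\ge0\mid A^Tp\ge c\}$ is nonempty, so that $z<+\infty$. Lemma 2 shows that finite optima are attained. Let $z_{LP}$ be the value function of the LP relaxation and $\mathcal K$ the cone on which it is finite.

Adding continuous slack variables gives $\bar A=[A\ I_m]$ and $\bar c=(c,0)$. A *basis* $B$ is a nonsingular $m\times m$ submatrix of $\bar A$, identified with its column indices. It is *optimal for* $b$ if $B^{-1}b\ge0$ and its dual solution $p^T=\bar c_B^TB^{-1}$ lies in $\mathcal P$. Put

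$$\alpha:=\max_{i,j}|\bar A_{ij}|,\quad \Delta:=m!\,\alpha^m,\quad M:=(n+2m)\Delta,\quad R_0:=m\alpha(M+1)+1.$$

Every subdeterminant of $\bar A$ is at most $\Delta$ in absolute value. Norms are $\ell_\infty$-norms unless marked otherwise, and logarithms have base 2.

**Definition 1. (Network).** An NN is a sequence of neurons. Each applies the identity, the ReLU or the round-down function to a rational affine combination of the inputs and earlier neurons. Its *size* is its binary encoding length, in which a nonzero coefficient $a/q$ costs at least $1+\log|a|+\log q$.

An NN *represents* $z$ on a set if, on that set, one output is the 0/1 indicator of feasibility and another equals $z$ at all feasible points. Let $N(z)$ and $N_R(z)$ be the least sizes of NNs representing $z$ on $\mathbb R^m$ and on $[-R,R]^m$.

**Definition 2. (Index).** The index $D(z)$ is the least positive integer $D$ such that

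- (D1) $z(Db)=D\,z_{LP}(b)$ for all $b\in\mathcal K\cap\mathbb Z^m$, and
- (D2) $qD\,z(b)\in\mathbb Z$ whenever $b$ is feasible, $q$ is a positive integer and $qb\in\mathbb Z^m$.

For an IP, (D2) holds automatically.

**Lemma 1.** *Every positive common multiple $\delta$ of the determinants of the bases satisfies (D1) and (D2).*

*Proof.* For integral $b$, every basic solution at $\delta b$ is integral, which gives (D1). For (D2), fix the integer variables of an optimal solution. The remaining LP has its right-hand side in $q^{-1}\mathbb Z^m$, so it has an optimal basic solution with entries in $(q\delta)^{-1}\mathbb Z$. □

**Definition 3. (Circuit complexity).** Fix once and for all a sufficiently large polynomial $\ell$. Then $C(z)$ is the least size of a Boolean circuit that maps each $(y,t)\in\mathbb Z^m\times\mathbb Z_{>0}$ with entries of at most $\ell(L)$ bits to $z(y/t)$.

We write $F\approx G$ if $F\le(G+L)^{O(1)}$ and $G\le(F+L)^{O(1)}$, with absolute constants.

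We use three polynomial-time algorithms, and hence polynomial-size circuits for them. The first is linear programming. The second finds an integral solution of a linear system and a basis of its integral kernel [24, Chapter 5]. The third is simultaneous Diophantine approximation [18]: given $a\in\mathbb Q^d$ and a rational $0<\epsilon<1$, it finds $v\in\mathbb Z^d$ and an integer $q$ with

$$1\le q\le 2^{d^2}\epsilon^{-d},\qquad \|qa-v\|\le\epsilon.\tag{2}$$

### 2.2 Reduction to Small Right-Hand Sides

Let $B$ be a basis with dual solution $p\in\mathcal P$. Its reduced costs $\tilde c:=\bar A^Tp-\bar c$ are nonnegative and vanish on $B$. For $J\subseteq B$, define

$$\gamma_J(b):=\inf\{\tilde c^Tx\mid \bar Ax=b,\ x_j\ge0\ \ \forall j\notin J,\ x_j\in\mathbb Z\ \ \forall j\in\mathcal I\}.$$

Then $z(b)=p^Tb-\gamma_\emptyset(b)$. Call $\beta\in\mathbb Z^m$ *$(B,J)$-deep* if $B^{-1}\beta\ge0$ and $(B^{-1}\beta)_j>M$ for all $j\in J$.

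**Lemma 2.** *Let $\beta$ be $(B,J)$-deep with basic solution $x^*$, and let $r\in[0,1)^m$. Then $\gamma_J(\beta-r)=\gamma_\emptyset(\beta-r)$. If $\beta-r$ is feasible, it has an optimal solution within distance $M$ of $x^*$.*

*Proof.* Let $x$ be feasible for $\gamma_J(\beta-r)$. The vector $(x-x^*,r)$ lies in the kernel of $[\bar A\ I_m]$. By Carathéodory's theorem and Cramer's rule, it equals a sum $\sum_l\mu_l(g^l,h^l)$ of at most $n+2m$ terms. Here $\mu_l\ge0$, and each $(g^l,h^l)$ is an integral kernel vector of norm at most $\Delta$ that conforms in sign to $(x-x^*,r)$.

If $h^l\ne0$, then $\mu_l<1$, because $r\in[0,1)^m$. Therefore

$$x':=x-\sum_l\lfloor\mu_l\rfloor g^l=x^*+\sum_l(\mu_l-\lfloor\mu_l\rfloor)g^l$$

satisfies $\bar Ax'=\beta-r$ and the integrality constraints. It lies coordinatewise between $x$ and $x^*$, and within distance $M$ of $x^*$. The first property gives $x'_j\ge0$ outside $J$, and the second gives it on $J$. Outside $B$ we have $0\le x'_j\le x_j$, so $\tilde c^Tx'\le\tilde c^Tx$. This proves the equality, and attainment follows by compactness. □

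**Lemma 3.** *Let $D$ satisfy (D1), and let $\beta,\beta'$ be $(B,J)$-deep with*

$$\beta-\beta'\in B_J\mathbb Z^J+D\,(\mathbb Z^m\cap\operatorname{span}B_J).\tag{3}$$

*Then, for every $r\in[0,1)^m$, including the infeasible case,*

$$z(\beta-r)=z(\beta'-r)+z_{LP}(\beta)-z_{LP}(\beta').\tag{4}$$

*Proof.* By Lemma 2, it suffices to show that $\gamma_J$ is invariant under the lattice in (3). It is invariant under $B_J\mathbb Z^J$, since the variables in $J$ are unrestricted in sign and have zero reduced cost.

Let $v\in\mathbb Z^m\cap\operatorname{span}B_J$, and choose $v^+\in v+B_J\mathbb Z^J$ in the cone of $B_J$. By (D1), $z(Dv^+)=p^TDv^+$. So $Dv^+$ has a feasible solution of zero reduced cost. Adding this solution shows that, for every $b$,

$$\gamma_J(b+Dv)=\gamma_J(b+Dv^+)\le\gamma_J(b).$$

The same argument for $-v$ gives the reverse inequality. □

Two vectors $y,y'\in\mathbb R^d$ lie in the same *$H$-cell* if $h^Ty$ and $h^Ty'$ have the same sign for every $h\in\mathbb Z^d$ with $\|h\|\le H$. Cells are relatively open rational cones.

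**Lemma 4.** *There is an integer $H\ge\max\{M\Delta,R_0\}$, with $\log H$ polynomial in $L$, such that:*

*(a) $\mathcal K$ is a union of $H$-cells, and $z_{LP}$ is linear on each.*

*(b) For every $H$-cell $\sigma\subseteq\mathbb R^{m+1}$, the function $z$ is affine or identically $-\infty$ on $\{b\mid (b,1)\in\sigma,\ \|b\|\le R_0\}$.*

*Proof.* The conditions $B^{-1}b\ge0$ can be written with integer coefficients at most $\Delta$ in absolute value. This gives (a).

For (b), apply Lemma 2 with $\beta=\lceil b\rceil$. It shows that we may restrict the integer part $x_{\mathcal I}$ to entries at most $m\Delta R_0+M$. Thus $z(b)$ is the maximum of

$$c_{\mathcal I}^Tx_{\mathcal I}+\bar c_B^TB^{-1}(b-A_{\mathcal I}x_{\mathcal I})$$

over these $x_{\mathcal I}$ and the bases $B$ of continuous columns with $B^{-1}(b-A_{\mathcal I}x_{\mathcal I})\ge0$. After clearing at most two determinants, each feasibility condition and each comparison of two values has integer coefficients of polynomial length. Choose $H$ above all of them. □

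### 2.3 Locating a Real Vector with a Neural Network

To use Lemma 3, an NN must find a basis for a right-hand side of arbitrary magnitude. We do this by computing a short integer vector in the cell of the input.

Call an NN *homogeneous* if it has no round-down neurons and no constant terms. Such NNs compute minima, maxima and, by sorting, medians. They store a bit $\omega$ *at scale* $\lambda\ge0$ as the number $\lambda\omega$, and support three operations.

- (G1) AND, OR and NOT are minimum, maximum and subtraction from $\lambda$. So any Boolean circuit runs at scale $\lambda$.
- (G2) If $|t|\le\lambda$, then $\omega t=\max\{-\lambda\omega,\min\{t,\lambda\omega\}\}$. So $t$ can be multiplied by an integer stored in binary at scale $\lambda$.
- (G3) If $0\le\lambda'\le a\lambda$ for a constant $a$, then $\lambda'\omega=\min\{\lambda',a\lambda\omega\}$.

When rounding is allowed, the map $t\mapsto-\lfloor-\min\{t,1\}\rfloor$ tests whether $\lambda>0$, and converts bits from any positive scale to scale 1.

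**Lemma 5.** *Let $y\in\mathbb R^d$, $G\ge1$ and $\Gamma:=d\cdot d!\,G^d$. The nonzero numbers $|g^Ty|$ with $g\in\mathbb Z^d$ and $\|g\|\le G$ lie in at most $d$ intervals $[\mu_i,\Gamma\mu_i]$ with $\mu_i>0$.*

*Proof.* Among these vectors, successively choose $g_i\notin\operatorname{span}(g_1,\dots,g_{i-1})$ minimizing $\mu_i:=|g_i^Ty|$. Then $\mu_1\le\dots\le\mu_d$. Given $g\ne0$, take the least $i$ with $g\in\operatorname{span}(g_1,\dots,g_i)$. Minimality gives $|g^Ty|\ge\mu_i$. By Cramer's rule, the coefficients of $g$ in $g_1,\dots,g_i$ are at most $d!\,G^d$ in absolute value, so $|g^Ty|\le\Gamma\mu_i$. □

**Lemma 6.** *For all $d$ and $H$ there are a number $X$ and a homogeneous NN with $2d^2+1$ branches, with $\log X$ and the size polynomial in $d$ and $\log H$, such that the following holds. For each input $y\in\mathbb R^d$, more than half of the branches succeed. A successful branch determines some $\kappa\le d$ and vectors $x_1,\dots,x_\kappa\in\mathbb Z^d$ of norm at most $X$ with these properties:*

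*(a) The $x_k$ lie in the closure of the $H$-cell of $y$, and their span contains $y$. If $y\neq0$, then $x_\kappa$ lies in the cell itself.*

*(b) For $k\le\kappa$, level $k$ of the branch holds $y^k:=W_ky$ and $\lambda_k:=\|y^k\|>0$, and stores $W_k,x_1,\dots,x_k$ at scale $\lambda_k$. The rows of $W_k$ are a basis of the lattice*
$$\Lambda_k:=\{h\in\mathbb Z^d\mid h^Tx_i=0\ \ \forall i<k\}.$$
*For $k>\kappa$, the corresponding neurons are zero.*

*Proof.* Each branch uses a common precision $P$ and its own threshold $0<\theta\le2^{-P}$. Both are chosen below.

**Step 1: Digits.** Given $|t|\le\lambda$, put $t_0:=t+\lambda$ and, for $0\le i<P$,

$$w_i:=t_i-\lambda,\qquad \eta_i:=\min\{\lambda,\max\{0,w_i/\theta-\lambda\}\},\qquad t_{i+1}:=2(t_i-\eta_i).$$

The extraction *fails* if $\theta\lambda<w_i<2\theta\lambda$ for some $i$. Otherwise every $\eta_i$ is a bit at scale $\lambda$, and induction gives $0\le t_i\le(2+2^i\theta)\lambda$. Since

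$$t+\lambda=\sum_{i<P}2^{-i}\eta_i+2^{-P}t_P,$$

these bits determine $t/\lambda$ within $3\cdot2^{-P}$ when $\lambda>0$. Up to and including the first failure, $w_i$ is an integer combination of $t$ and $\lambda$ with coefficients at most $2^P$ in absolute value. A branch *succeeds* if none of its extractions fails.

**Step 2: Levels.** Put $\epsilon:=1/(4dH)$ and $V:=2^{d^2}\epsilon^{-d}$. Level $k$ starts with linearly independent vectors $v_1,\dots,v_{k-1}\in\mathbb Z^d$ of norm at most $V$. A fixed algorithm computes from them a basis $W_k$ of their integral orthogonal complement $\Lambda_k$, with $W_1=I_d$. Hence $W_k$ has polynomial length, with a bound independent of $k$, $P$ and $\theta$.

Suppose $\lambda_k>0$. Let $\bar y:=W_k^T(W_kW_k^T)^{-1}y^k$ be the projection of $y$ onto the span of $\Lambda_k$, and let $a:=\bar y/\|\bar y\|$. Since $W_k\bar y=y^k$, we have $\|\bar y\|/\lambda_k\ge2^{-\operatorname{poly}(d,\log H)}$. For a polynomial $P$, the digits of $y^k/\lambda_k$ therefore let a circuit approximate $a$ within $\epsilon/V$. Applying (2) to this approximation gives $q\le V$ and $v_k\in\mathbb Z^d$ with

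$$\|qa-v_k\|\le\frac1{2dH}.$$

Thus $\|v_k\|\le V$. Also $a^Tv_k\ge q\|a\|_2^2-\frac12>0$, while $a$ is orthogonal to the earlier $v_i$. So $v_k$ is independent of them. If $h\in\Lambda_k$ and $\|h\|\le H$, then $h^Ty=h^T\bar y$ and $|qh^Ta-h^Tv_k|\le\frac12$. Consequently,

$$h^Tv_k\ne0\ \Longrightarrow\ \operatorname{sign}(h^Ty)=\operatorname{sign}(h^Tv_k).\tag{5}$$

For $k<d$, the circuit next finds the integer matrix $T_k$ with $W_{k+1}=T_kW_k$. The NN forms $y^{k+1}=T_ky^k$ by (G2), and moves the stored bits to scale $\lambda_{k+1}$ by (G3). Once a scale is zero, all later levels are zero. Let $\kappa$ be the number of positive scales. Then $y\in\operatorname{span}(v_1,\dots,v_\kappa)$.

Define

$$x_k:=\sum_{i\le k}(2dHV)^{k-i}v_i.$$

The vectors $x_1,\dots,x_k$ have the same span as $v_1,\dots,v_k$. For integral $h$ with $\|h\|\le H$, the sign of $h^Tx_k$ is that of the first nonzero $h^Tv_i$ with $i\le k$. By (5), this is the sign of $h^Ty$. If there is no such $i$, then $h^Tx_k=0$, and for $k=\kappa$ also $h^Ty=0$. This proves (a) and (b).

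**Step 3: Failures.** At the first failure of a branch, we have $\theta<g^Ty/g'^Ty<2\theta$ for integer vectors $g,g'$. Their norms are at most $G$, where $G$ is $2^{P+1}$ times the bound on the entries of the $W_k$. By Lemma 5, $\theta$ lies in one of at most $d^2$ open intervals

$$\left(\frac{\mu_i}{2\Gamma\mu_j},\ \frac{\Gamma\mu_i}{\mu_j}\right),$$

which are the same for all branches. Give branch $l$ the threshold $2^{-P}(2\Gamma^2)^{-l}$. Each interval contains at most one threshold, so at most $d^2$ branches fail. □

**Proposition 1.** *Let $f$ be defined on a union $\mathcal U\subseteq\mathbb R^d$ of $H$-cells, linear on each cell and integral at integer points. Suppose a circuit of size $S$ computes $f$ at the integer points of $\mathcal U$ of norm at most $2X$.*

*(a) If $\mathcal U$ is closed and $f$ is continuous, an NN of size $\operatorname{poly}(S,d,\log H)$ computes $f$ on $\mathcal U$.*

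*(b) In general, for $R\ge1$, an NN of size $\operatorname{poly}(S,d,\log H,\log R)$ computes $f$ on $\mathcal U\cap[-R,R]^d$.*

*Proof.* The integer points of a cell $\sigma$ generate $\mathbb Z^d\cap\operatorname{span}\sigma$, which is a direct summand of $\mathbb Z^d$. Hence, on the cell of the input $y$, we have $f(x)=u^Tx$ for some $u\in\mathbb Z^d$. It suffices to make every successful branch output $f(y)$, and then take the median over the branches.

(a) By continuity, $u^Tx_i=f(x_i)$ for all $i\le\kappa$. Let $u_0=0$, and let $u_k$ be the integral solution of

$$u_k^Tx_i=f(x_i)\qquad(i\le k)$$

returned by a fixed algorithm. Then $u_k-u_{k-1}\in\Lambda_k$, so $u_k-u_{k-1}=W_k^Tt_k$ for an integer vector $t_k$. Level $k$ computes $t_k$ by (G1) and $t_k^Ty^k$ by (G2). The sum over all levels is $u_\kappa^Ty$. It equals $u^Ty$, because $y$ lies in the span of the $x_i$.

(b) Convert the stored bits to scale 1 and read off $\kappa$. The points $x_\kappa+x_i$ with $i\le\kappa$ lie in the cell of $y$, and their span contains $y$. Compute an integer vector $u'$ whose linear form agrees with $f$ at these points. Then $u'^Ty=f(y)$, and this product is formed by (G2) at scale $\lceil R\rceil$. □

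### 2.4 Neural Networks Along a Ray

Consider an NN of size $s$. Let $Q$ be the product of the denominators $q$, and $E$ the product of the numbers $2|a|$, over its nonzero coefficients $a/q$. Then

$$QE\le2^s,\qquad T:=Q(E+1)\le2^{s+1}.$$

Following the terminology of [4], the *carrier* of the NN is obtained by deleting all constant terms and replacing each round-down by the identity.

**Lemma 7.** *Let $v(b)$ be the value of a neuron, before or after activation, and $v^\infty(b)$ the corresponding value in the carrier.*

*(a) If $q$ is a positive integer and $qb\in\mathbb Z^m$, then $qQv(b)$ and $qQv^\infty(b)$ are integers.*

*(b) $|v(b)|\le E\max\{1,\|b\|\}$ and $|v(b)-v^\infty(b)|\le E$.*

*(c) If $b\in\mathbb Z^m$ and $t\ge T$, then $v((t+Q)b)=v(tb)+Qv^\infty(b)$.*

*Proof.* Each part follows by induction over the neurons. For (a), a neuron multiplies the common denominator by at most the product of its own denominators. For (b), it multiplies the bounds, which start at $\max\{1,\|b\|\}$ and $1$, by at most $1+\sum|a/q|\le\prod2|a|$.

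The identity in (c) is preserved by affine combinations. It is preserved by rounding because $Qv^\infty(b)$ is an integer. Now let $v$ be the argument of a ReLU. If $v^\infty(b)=0$, the argument is the same at $tb$ and $(t+Q)b$. Otherwise $|v^\infty(tb)|\ge t/Q>E$, so at both points the argument has the sign of $v^\infty(b)$. In either case the identity is preserved. □

**Corollary 1.** *Suppose an output equals $z(b)+o(\|b\|)$ on the feasible integer points. Then its carrier equals $z_{LP}$ on $\mathcal K\cap\mathbb Z^m$, and $Qp\in\mathbb Z^m$ for every vertex $p$ of $\mathcal P$.*

*Proof.* Evaluate the output at $t\delta b$, with $\delta$ from Lemma 1. Divide by $t\delta$ and let the integer $t$ tend to infinity. Lemma 7(b) gives the first claim.

A vertex $p$ is optimal on a full-dimensional cone. By Lemma 7(a), $Qp^Tb$ is integral at the integer points of that cone, and these points generate $\mathbb Z^m$. □

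**Proposition 2.** *If the NN represents $z$ on $[-R,R]^m$ with $R\ge2T\Delta m\alpha$, then $T$ satisfies (D1).*

*Proof.* Let $B$ be optimal for $b\in\mathcal K\cap\mathbb Z^m$. Write $b=b^0+Bk$ with $k\in\mathbb Z^m_+$ and $B^{-1}b^0\in[0,1)^m$. Then $b^0$ is integral and $\|b^0\|\le m\alpha$.

By Lemma 7(c), both outputs at $tb^0$ are affine in $t$ on $T+Q\mathbb Z_+$. At $t=T|\det B|$ and $t=2T|\det B|$, the basic solution is integral, so the outputs are $1$ and $t\,z_{LP}(b^0)$. The same therefore holds at $t=T$, which gives $z(Tb^0)=Tz_{LP}(b^0)$. Adding $Tk$ to the basic variables of an optimal solution gives $z(Tb)=Tz_{LP}(b)$. □

## 3 Optimal Representation Theorem of the Value Function

**Theorem 1.** *(a) For every program (1),*

$$N(z)\approx C(z)+\log D(z),\qquad N(z)\ge\log D(z)-1.$$

*A representing NN can be built in polynomial time from the data, a circuit as in Definition 3, and any integer satisfying (D1) and (D2).*

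*(b) For every IP and every integer $R\ge R_0$,*

$$N_R(z)\approx C(z)+\log\min\{D(z),R\}.$$

*Proof.* **Upper bound in (a).** Let $D$ satisfy (D1) and (D2), and take $H$ from Lemma 4. We first build two subnetworks.

The function $D^2z_{LP}$ is integral on $\mathcal K\cap\mathbb Z^m$, where it equals $Dz(Db)$. So Proposition 1(a) and linear programming give an NN that computes $z_{LP}$ on $\mathcal K$.

On $\mathcal U=\{(y,t)\mid t>0,\ \|y\|\le R_0t\}$, consider the two functions equal to $t$ and to $Dt\,z(y/t)$ when $y/t$ is feasible, and to zero otherwise. Both are linear on cells by Lemma 4(b), and integral at integer points by (D2). The required evaluation points have polynomially many bits in $L$, independently of $D$, so Definition 3 covers them. Proposition 1(b), with $t=1$, gives an NN representing $z$ on $[-R_0,R_0]^m$.

Now let $b\in\mathbb R^m$. Round-down neurons compute $\beta:=\lceil b\rceil$, $r:=\beta-b$, and the binary digits of $\beta\bmod D$. Apply Lemma 6 to $(\beta,1)$. Each successful branch yields, in binary, a rational $\hat\beta$ such that $(\hat\beta,1)$ lies in the cell of $(\beta,1)$.

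For every basis $B$ and every $j\in B$, the integer $|\det B|(B^{-1}\beta)_j$ and the number $|\det B|(B^{-1}\hat\beta)_j$ compare in the same way with each integer in $[0,M\Delta]$. A circuit in the branch can therefore do the following.

1. Solve the LP at $\hat\beta$. If it is infeasible, so are $\beta$ and $b$, and the branch reports this. Otherwise it obtains a basis $B$ that is also optimal for $\beta$.
2. Read from $\hat\beta$ the set $J:=\{j\in B\mid(B^{-1}\beta)_j>M\}$ and the exact values $(B^{-1}\beta)_j$ for $j\in B\setminus J$.
3. Find $\beta'\in\mathbb Z^m$ with $\beta'\equiv\beta\pmod D$ and $(B^{-1}\beta')_j=(B^{-1}\beta)_j$ for $j\in B\setminus J$. This linear Diophantine system is solvable, since $\beta$ solves it.
4. Add integer multiples of the columns of $B_J$ to $\beta'$ so that $M<(B^{-1}\beta')_j\le M+1$ for all $j\in J$.

Both $\beta$ and $\beta'$ are now $(B,J)$-deep, they satisfy (3), and $\|\beta'-r\|\le R_0$. By Lemma 3, $b$ is feasible exactly when $\beta'-r$ is, and $z(b)$ is given by (4). The two subnetworks evaluate these quantities. Taking the median of each output over the branches gives an NN that represents $z$. Its size is polynomial in $L$, $C(z)$ and $\log D$, and each step of the construction takes polynomial time.

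**Lower bound in (a).** Let an NN of size $s$ represent $z$. By Lemma 7(a) and (b), it can be evaluated exactly on the inputs of Definition 3 in time $\operatorname{poly}(s,L)$. Hence $C(z)\le\operatorname{poly}(s,L)$. The number $T$ satisfies (D1) by Proposition 2, and (D2) by Lemma 7(a). Therefore $D(z)\le T\le2^{s+1}$.

**Part (b).** If an integral $\beta$ is given in binary, we can solve its LP directly and apply step 4 to $\beta'=\beta$. By (4) with $r=0$, this reduces $z(\beta)$ in polynomial time to one evaluation in $[-R_0,R_0]^m$, without using $D$.

On $[-R,R]^m$, round-down neurons supply all digits of $\lfloor b\rfloor$. So $N_R(z)\le\operatorname{poly}(C(z),L,\log R)$, and also $N_R(z)\le N(z)$. This proves the upper bound.

Conversely, let $s=N_R(z)$. The same reduction gives $C(z)\le\operatorname{poly}(s,L)$. By Proposition 2, either $D(z)\le2^{s+1}$ or $R<2^{s+2}\Delta m\alpha$. □

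### 3.1 Value Functions with Small Networks

**Corollary 2.** *For IPs in each class below, one can build in polynomial time an NN that represents $z$ on $\mathbb R^m$ and outputs an optimal solution at every feasible $b$:*

*(i) $n$ is fixed;*

*(ii) $m$ is fixed and $A$ is encoded in unary;*

*(iii) all subdeterminants of $A$ lie in $\{0,\pm1,\pm2\}$;*

*(iv) every column of $A$ has $\ell_1$-norm at most 2, as in weighted $b$-matching.*

*Proof.* These classes are solvable in polynomial time by [19], [10], [2] and [7], respectively. In (ii), we first reduce to $\|b\|\le R_0$ as above. In (i) and (ii), there are polynomially many bases, so we can compute $\delta$ in Lemma 1. In (iii), $\delta=2$ works. In (iv), each nonzero subdeterminant is, up to sign, a power of two that is at most $2^m$, so $\delta=2^m$ works. Theorem 1 now gives an NN for $z$.

To obtain solutions, put $c^0:=c$ and $c^j:=(n\Delta+1)c^{j-1}-e_j$, with value functions $z^j$. Any feasible, nonoptimal solution of an IP can be improved by an integral step of norm at most $n\Delta$ [24, Theorem 17.3]. Hence the $c^j$-optimal solutions are exactly the $c^{j-1}$-optimal solutions that minimize $x_j$. The unique $c^n$-optimal solution is thus given by

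$$x_j=(n\Delta+1)z^{j-1}(b)-z^j(b),$$

and each $z^j$ has a polynomial-size NN. □

Case (i) is closely related to the parametric algorithm of Eisenbrand and Shmonin [9].

### 3.2 Value Functions without Small Networks

The index can be large even when the IP is easy to solve.

**Example 1.** One unit of a product needs $2^{i-1}$ units of component $i$ and one unit of cash. Missing components can be bought at unit price. With cash $b_0$ and stocks $b_1,\dots,b_k$, the largest production is

$$z(b)=\max\Big\{t\ \Big|\ t+\sum_{i=1}^k x_i\le b_0,\ \ 2^{i-1}t-x_i\le b_i\ \ \forall i,\ \ (t,x)\in\mathbb Z_+^{k+1}\Big\}.$$

This IP has $L=O(k^2)$ and is solved by binary search on $t$.

**Proposition 3.** *In Example 1 with $k\ge3$, every NN with an output equal to $z(b)+o(\|b\|)$ on the feasible integer points has size at least $2^k$.*

*Proof.* For an integer $1\le q\le2^k$, write $q-1=\sum_{i\in S}2^{i-1}$. Take $b_0=1$, $b_i=0$ for $i\in S$, and $b_i=2^{i-1}$ for the other components. Then $z_{LP}(b)=1/q$, so $q$ divides $Q$ by Corollary 1. Hence

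$$2^s\ge Q\ge\operatorname{lcm}(1,\dots,2^k)\ge2^{2^k},$$

where the last inequality is from [22]. □

The next theorem shows that this behavior is typical. It applies to any data whose low-order bits are random.

**Theorem 2.** *There is an absolute constant $a$ with the following property. Draw the entries of $A$ and $c$ independently, each uniformly from its own set of $w$ consecutive integers in $[-U,U]$. Let $\nu:=m+n+\lceil\log\log U\rceil$, and assume $U\ge4$ and $w\ge2^{a\nu^2}$. Then, with probability at least $1-2^{-\nu}$, the following holds.*

*If $\mathcal P$ is nonempty and has $v$ vertices, every NN with an output equal to $z(b)+o(\|b\|)$ on the feasible integer points has size at least $v-1$. For an IP, moreover, $N(z)\approx C(z)+v$.*

*Proof.* Append the row $c^T$ to $A$, and consider the at most $2^{\nu+1}$ nonempty square submatrices of the result. Put $y:=2^{a_1\nu}$ and $Y:=y^{a_2\nu}$ for constants $a_1,a_2$, and take $a$ so large that $w\ge Yy$. Call a prime *large* if it exceeds $y$. We consider three events.

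*Event 1: no submatrix is singular.* By the Schwartz-Zippel lemma, each is singular with probability at most $n/w$.

*Event 2: whenever a position of $S$ lies outside a nonsingular $S'$, every large prime dividing both $\det S$ and $\det S'$ divides the cofactor of that position in $S$.* Condition on all other entries. Then $\det S'$ is fixed and has at most $n\log(nU)=2^{O(\nu)}$ prime factors. A large prime that does not divide the cofactor divides $\det S$ for only one residue class of the remaining entry. This has probability at most $2/y$. By a union bound, the event fails with probability $2^{O(\nu)}/y$.

*Event 3: every determinant has a large prime factor.* Fix $S$ and condition on all entries except one entry $\tau$ of $S$. If its cofactor is zero, Event 1 fails. Otherwise $\det S$ is an integer multiple of $\phi(\tau)=g\tau+h$, where $g\ne0$ and $\gcd(g,h)=1$.

The probability that $|\phi(\tau)|<Y$ is at most $2Y/w\le2/y$. If $|\phi(\tau)|\ge Y$ and $\phi(\tau)$ has no large prime factor, then it has a divisor $e\in[Y,Yy)$ with no large prime factor. A given $e$ in this range divides $\phi(\tau)$ for at most one residue class of $\tau$ modulo $e$, hence with probability at most $2/e$.

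For $x\ge y\ge2$, the number of positive integers up to $x$ with no prime factor above $y$ is $O\big(x\exp(-\log x/(2\log y))\big)$ [25, Theorem III.5.1]. Summing over dyadic intervals bounds the total of the terms $2/e$ by $O(\exp(-a_2\nu/2)\log y)$.

Choosing first $a_1$ and then $a_2$ large enough, all three events hold with probability at least $1-2^{-\nu}$. Assume that they do.

We claim that no large prime divides the determinants of two different submatrices. Otherwise, choose such a pair $S\ne S'$ with the least sum of orders, where the order of $S$ is at least that of $S'$. Take any position of $S$ outside $S'$. By Event 2, the prime divides its cofactor. So the complementary submatrix is nonempty, and by minimality it equals $S'$. But then $S$ has at least three positions outside $S'$, and their complementary submatrices are different. This contradiction proves the claim.

Each nonzero vertex $p$ of $\mathcal P$ is determined by a nonempty square submatrix $S$ of $A$, and different vertices have different submatrices. By Cramer's rule, $p$ has a coordinate $\pm\det S'/\det S$, where $S'$ uses the row $c^T$. By Event 3 and the claim, the denominator of this coordinate has a large prime factor that belongs to $S$ alone. Corollary 1 now shows that $Q$ has at least $v-1$ distinct prime factors, so $s\ge v-1$.

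Finally, every nonbasic reduced cost is, up to sign, one of these determinants divided by a basis determinant, so it is nonzero. Each vertex therefore has exactly one basis. For an IP, the product of the absolute determinants of these $v$ bases satisfies (D1). Thus $\log D(z)\le v\log\Delta$, and Theorem 1 gives the last assertion. □

For example, $v=2^m$ for every sufficiently small relative perturbation of a program whose dual polyhedron is the cube $[1,2]^m$, described by its $2m$ facets.

## 4 Difference Representation Theorem of the IP Value Function

The networks of Theorem 1 use negative weights throughout. The architecture proposed in [1] uses nonnegative weights, so that it always computes a monotone, superadditive function. We show that two such functions and one subtraction are enough.

A *CG circuit* starts from rational linear forms and applies nonnegative rational combinations, minima and rounding down. It may reuse intermediate results, and its size is its encoding length. The next theorem extends the familiar splitting of a continuous network into two convex ones [14, Proposition 4.2] to round-down neurons.

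**Theorem 3.** *For every IP, there are CG circuits $f$ and $g$ with nonnegative coefficients and size $\operatorname{poly}(N(z),m)$ such that $z(b)=f(b)-g(b)$ at every feasible $b$.*

*Proof.* Take a smallest NN representing $z$, with $Q$ and $T$ as in Section 2.4, and give it the input $\beta=\lfloor b\rfloor$.

We first remove the constant terms. The function

$$e(\beta):=-\Big\lfloor-\frac1m\sum_{i=1}^m\Big(\frac{\beta_i}T-\Big\lfloor\frac{\beta_i}T\Big\rfloor\Big)\Big\rfloor$$

uses no constant term. It equals 0 on $T\mathbb Z^m$ and 1 elsewhere. Multiply every constant term of the NN by $e(\beta)$. If $e(\beta)=1$, nothing changes. If $e(\beta)=0$, all carrier values at $\beta$ are integers, because $Q$ divides $T$. Rounding then has no effect, and the modified NN agrees with the carrier. For feasible $\beta$, its output is $z_{LP}(\beta)=z(\beta)$, by Corollary 1 and Proposition 2.

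Let $Q'$ be the product of the denominators of the modified NN. We write each neuron $v$ in the form $Q'v=f_v-g_v$, where $f_v$ and $g_v$ are integer-valued CG functions with nonnegative coefficients. For the inputs, take $Q'\lfloor b_i\rfloor-0$. For integer-valued $F,G$ and a positive integer $k$, we have

$$\Big\lfloor\frac{F-G}{k}\Big\rfloor=\Big\lfloor\frac{F+(k-1)G}{k}\Big\rfloor-G.\tag{6}$$

**Case 1:** $v=\sum_u w_uu$. Then $Q'^2v=\sum_u(Q'w_u)(f_u-g_u)$. Grouping terms by sign writes this as $F-G$. Since $Q'v$ is an integer by Lemma 7(a), identity (6) with $k=Q'$ gives the required form.

**Case 2:** $v=\max\{u,0\}$. Then $Q'v=f_u-\min\{f_u,g_u\}$.

**Case 3:** $v=\lfloor u\rfloor$. Apply (6) to $f_u$ and $g_u$ with $k=Q'$, and multiply by $Q'$.

Each neuron and each coefficient contributes a bounded number of operations, with coefficients of polynomial length. At the output, divide by $Q'$. □

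The subtraction cannot be removed, even for a totally unimodular matrix. Consider

$$z(b)=\max\Big\{\sum_i u_i+\sum_j v_j\ \Big|\ u_i+v_j\le b_{ij}\ \ \forall i,j,\ \ u,v\in\mathbb Z^k\Big\},\tag{7}$$

with each variable written as a difference of two nonnegative ones. For integral $b$, this is the least weight of a perfect matching in $K_{k,k}$. By Corollary 2 and Theorem 3, it is a difference of two CG circuits of polynomial size.

**Proposition 4.** *Every CG circuit that equals (7) on the integer points has size at least $2^{k^{1/3-o(1)}}$.*

*Proof.* Let the circuit have size $s$, and let $k\ge2$. Removing all rounding changes its output by a bounded amount. Since $z(tb)=tz(b)$ for integral $b$ and positive integers $t$, the resulting circuit still equals $z$ on the integer points.

We remove negative coefficients as in [14, Proposition 3.2]. For each node $h$, put

$$\ell_h(b):=\sum_{i,j}h(e_{ij})b_{ij},\qquad \tilde h:=h-\ell_h.$$

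Linear nodes give $\tilde h=0$, and nonnegative combinations are preserved. If $h=\min\{h_1,h_2\}$, then

$$\tilde h=\min\{\tilde h_1+(\ell_{h_1}-\ell_h),\ \tilde h_2+(\ell_{h_2}-\ell_h)\},$$

and both forms in parentheses have nonnegative coefficients. At the output, $\ell_h=0$.

For $b\in\{0,1\}^{k\times k}$, all these values are nonnegative. The predicate "equals zero" turns sums into AND gates and minima into OR gates. We obtain a monotone Boolean circuit of size $O(sk^2)$ that decides whether the edges with $b_{ij}=0$ contain a perfect matching. Every such circuit has size at least $2^{k^{1/3-o(1)}}$ [5, Theorem 1]. □

## 5 Conclusion and Future Research

We have determined, up to a polynomial, the size of the smallest NN representing any IP or MIP value function. It depends only on the cost of solving the program at short right-hand sides and on the index. For IPs, a difference of two CG functions attains this size up to a polynomial.

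Our lower bounds count bits. They give exponentially many neurons in Example 1 when the weights have polynomial length, but they do not bound the number of neurons with arbitrary real weights. Our upper bounds are polynomials of high degree and say nothing about training. It would be useful to reduce these degrees, to learn the two CG functions of Theorem 3 from data, and to find the analogue of Theorem 1 for a single CG function.
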